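# Minimax Rates for Warm-Started Sparse Gaussian Mixtures with Unknown Covariance

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how accurately the sparse mean of a symmetric two-component Gaussian mixture can be estimated when the noise covariance is unknown. We use the setting in which Zhu et al. (2017) analyze high-dimensional EM with known covariance. There are $N$ samples in dimension $d$, the mean is $s$-sparse, and the covariance has eigenvalues in $[1/\kappa,1]$. The Mahalanobis signal-to-noise ratio is at least a fixed $\xi\ge1$, and an initial point of relative error at most $1/(4\sqrt\kappa)$ is given.

Suppose $2\le s\le d/C$ and $N\ge C\kappa^5s\log(ed/s)$ for a large constant $C$. With known covariance, the minimax squared error has order $s\log(ed/s)/N$. With unknown covariance there is an extra factor, whose order we find for every ratio $N/d$. It is $\kappa^3$ for $N\le d/2$, still $\kappa^3/\log^6(e\kappa)$ at $N=d$, and constant for $N\ge2d$. Hence no estimator extends the guarantee of Zhu et al. to unknown covariance. The lower bound hides low-variance directions at logarithmically many scales, and a non-iterative polynomial-time estimator matches it.

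## 1. Introduction

The expectation-maximization (EM) algorithm (Dempster et al., 1977) has finite-sample guarantees for several latent variable models (Balakrishnan et al., 2017), including sparse ones (Wang et al., 2014; Yi & Caramanis, 2015). For Gaussian mixtures, those analyses take the noise to be spherical. Zhu et al. (2017) allow any positive definite covariance $\Sigma$. Their variance-reduced EM algorithm has a squared error bound of order $\kappa^2s\log d\log N/N$ in our normalization, up to a factor depending on the signal-to-noise ratio (SNR).

That algorithm uses $\Sigma^{-1}$, and knowledge of $\Sigma$ is presented as a simplification. Dropping it looks harmless. If the labels were observed, thresholding the signed sample mean would give squared error $O(s\log(ed/s)/N)$ without using $\Sigma$.

In this paper, we show that missing both the labels and the covariance is costly, and we find the cost. Define

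$$\varepsilon^2=\frac{s\log(ed/s)}{N},\qquad \Lambda=\log\frac{e}{\max\{1-N/d,\ 1/\kappa\}},\qquad \omega=\Big(1-\frac dN\Big)_++\frac{\Lambda^2}{\kappa}.\tag{1.1}$$

Assume the initialization of Zhu et al., a fixed lower bound $\xi\ge1$ on the SNR, $2\le s\le d/C$, and $N\ge C\kappa^5s\log(ed/s)$. Our contributions are the following.

- With unknown $\Sigma$, the minimax squared error has order $\varepsilon^2/\omega^3$. The lower bound applies to all estimators, whatever their running time. For $N\le d/2$ it has order $\kappa^3\varepsilon^2$, which can exceed the bound of Zhu et al. by nearly a factor $\kappa$.
- We give a polynomial-time estimator with this error. Near $N=d$, it uses the inverse *square root* of a Gram matrix to gain the logarithmic factor.
- The best squared correlation with the labels that can be guaranteed has order $\omega$. Knowing the mean exactly does not improve this order.
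- With known $\Sigma$, the minimax squared error has order $\varepsilon^2$. Thus the factor $\kappa^2\log N$ in the bound of Zhu et al. can be removed by a different estimator.

Section 2 reviews earlier work. Section 3 describes the model, the hard instances and the estimator. Section 4 states the results, Section 5 proves them, and Section 6 concludes.

**Notation:** We write $\|\cdot\|$ for the Euclidean or spectral norm and $\|\cdot\|_F$ for the Frobenius norm. The operator $\mathcal H_s$ keeps the $s$ entries of largest magnitude, and $\|x\|_{(k)}=\|\mathcal H_k(x)\|$. Powers and products of vectors are entrywise. The cosine of the angle between $x$ and $y$ is $\cos(x,y)$. We use $D$ for Kullback–Leibler divergence and $\mathsf I$ for mutual information. The letters $c,C$ denote positive absolute constants that may change between occurrences.

## 2. Related Work

Minimax theory for spherical mixtures was developed by Azizyan et al. (2013) and Wu & Zhou (2019), among others. For unknown covariance, Azizyan et al. (2015) and Cai et al. (2019) assume that the discriminant direction $\Sigma^{-1}\beta^*$ is sparse. In the model of Zhu et al. (2017), only the mean $\beta^*$ is sparse. Davis et al. (2021) study clustering with unknown covariance and no sparsity, with more samples than dimensions.

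The closest work is by Verzelen & Arias-Castro (2017), on detection and feature selection for sparse means. For symmetric mixtures with unknown covariance, they show that sparse kurtosis governs the detection rate. They also show that a large Mahalanobis separation can be undetectable when $d\gg N$. Fan et al. (2018) add computational lower bounds for detection. We borrow two ideas from this line of work: the covariance can cancel the second-order effect of the mean, and it can hide the separation in a dense direction. Our problem is estimation after a good initial point has been supplied. To our knowledge, its rate and its behavior through $N=d$ have not been determined before.

Several of our tools are classical. The loss factor $1-d/N$ for $N>d$ is familiar from adaptive beamforming (Reed et al., 1974). Our moment step is a form of the cubic FastICA update (Hyvärinen & Oja, 1997). Lemma 5.2 combines successive decoding, as in Shamai & Laroia (1996), with the fourth-order gap between binary and Gaussian channel inputs (Wu & Verdú, 2010). The main new ingredients are the multiscale prior of Lemma 5.5 and the score that matches it.

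## 3. Methodology

### 3.1. Background

We observe the matrix

$$Y=z\beta^{*\top}+V\in\mathbb R^{N\times d}.$$

The label vector $z$ is uniform on $\{\pm1\}^N$. The rows of $V$ are independent $N(0,\Sigma)$ vectors, independent of $z$. Put $\mathrm{SNR}=\|\Sigma^{-1/2}\beta^*\|$. Let $\Theta$ consist of the triples $(\beta^*,\Sigma,\beta^{\rm init})$ with

$$\|\beta^*\|_0\le s,\qquad \kappa^{-1}I\preceq\Sigma\preceq I,\qquad \mathrm{SNR}\ge\xi,\qquad \|\beta^{\rm init}-\beta^*\|\le\frac{\|\beta^*\|}{4\sqrt\kappa}.$$

An estimator receives $Y$, the deterministic vector $\beta^{\rm init}$, and $(s,\kappa,\xi)$. We measure the minimax squared error in probability:

$$\mathcal R=\inf\Big\{r:\ \inf_{\widehat\beta}\ \sup_\Theta\ \mathbb P\big(\|\widehat\beta-\beta^*\|^2>r\big)\le\tfrac14\Big\}.$$

We write $\mathcal R_{\rm known}$ for the same quantity when the estimator also receives $\Sigma$.

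On $\Theta$, the square of the statistical term in Corollary 4.7 of Zhu et al. (2017) is at most

$$C\,\mathrm{SNR}^2\,\kappa^2\,\frac{s\log d\log N}{N}.\tag{3.1}$$

Here we take $\xi\ge1$ and read the symbol $\sigma$ in that corollary, which is not a parameter of this model, as a constant.

### 3.2. Illustrative Examples

The hard instances are built in two stages. In both, $\eta_i$ and $\zeta_i$ are independent standard Gaussian noises.

**Example 3.1** (Masked Labels). Let $U=[u_1,\dots,u_L]\in\mathbb R^{p\times L}$, $h_\ell=2^{1-\ell}$ and $0<\sigma\le1$. The $i$-th observation is $(y_i,X_i)\in\mathbb R\times\mathbb R^p$, where

$$X_i\sim N\big(0,(I+UU^\top)^{-1}\big),\qquad \theta=\sum_{\ell=1}^L\sqrt{h_\ell/L}\;u_\ell,\qquad y_i=\sigma(\xi z_i+\eta_i)+X_i^\top\theta .$$

An observer who knows the covariance can subtract $X_i^\top\theta$ and see the label at SNR $\xi$. Otherwise $\theta$ must be learned, and it lies in the directions where $X_i$ varies least.

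**Example 3.2** (Masked Signal). Let $\nu=1+\xi^2$, and let $\delta\in\mathbb R^q$ satisfy $\nu\|\delta\|^2\le1/2$. Append to Example 3.1 the coordinates

$$T_i=(z_i-\xi\eta_i)\,\delta+(I-\nu\delta\delta^\top)^{1/2}\zeta_i .$$

This is our model in dimension $1+p+q$, with $\beta^*=(\sigma\xi,0,\delta)$. If $z_i$ were standard Gaussian, then $z_i-\xi\eta_i$ would be independent of $\xi z_i+\eta_i$. In that case $T_i$ would be standard Gaussian and independent of $(y_i,X_i)$ for every $\delta$. So all information about $\delta$ comes from the labels being non-Gaussian.

### 3.3. Proposed Algorithm

Algorithm 1 first computes a score correlated with the labels. It then applies the third Hermite polynomial, which cancels the linear correlation between the score and the noise. The number $c_0\le1/64$ is a small absolute constant.

> **Algorithm 1** Cubic Score Estimator
>
> **Input:** $Y$, $\beta^{\rm init}$, $s$, $\kappa$. Set $v=\beta^{\rm init}/\|\beta^{\rm init}\|$ and $P=I-vv^\top$.
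>
> **Score step:**
> - (a) If $\|\beta^{\rm init}\|^2\ge c_0\omega$, set $\widehat z=Yv$.
> - (b) Otherwise, if $1-d/N\ge\omega/2$, let $\widehat z$ be the projection of $Yv$ onto the orthogonal complement of the columns of $YP$.
> - (c) Otherwise, set $\widehat z=(YPY^\top/N+\kappa^{-1}I)^{-1/2}\,Yv$.
>
> Rescale $\widehat z$ so that $\|\widehat z\|^2=N$.
>
> **Moment step:** Set $g=\widehat z^{\,3}-3\widehat z$, $\ \widehat\rho=|\langle g,\widehat z\rangle/(2N)|^{1/4}$, and $\widetilde\beta=-Y^\top g/(2N\widehat\rho^{\,3})$.
>
> **Output:** $\widehat\beta=\mathcal H_s(\widetilde\beta)$.

The cost is $O(Nd)$ operations in case (a). Cases (b) and (c) add one singular value decomposition. No sample splitting is used.

## 4. Main Theoretical Results

All our results use the following condition, where $C_0$ is a sufficiently large absolute constant.

**Condition 4.1** (Scaling). We have $\xi\ge1$, $\kappa\ge1$, $2\le s\le d/C_0$, and $N\ge C_0\kappa^5s\log(ed/s)$.

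The last requirement ensures that the hard instances fit inside the initialization ball. It allows $d$ to be far larger or far smaller than $N$. Note that $1/\kappa\le\omega\le3$.

### 4.1. Theory for Unknown Covariance

**Theorem 4.2.** Under Condition 4.1, at every point of $\Theta$, Algorithm 1 satisfies

$$\|\widehat\beta-\beta^*\|^2\le C\,\varepsilon^2/\omega^3$$

with probability at least $0.9$.

**Theorem 4.3.** Under Condition 4.1, for every estimator there is a point of $\Theta$ with $\mathrm{SNR}\le2\xi$ at which

$$\|\widehat\beta-\beta^*\|^2\ge c\,\xi^{-10}\,\varepsilon^2/\omega^3$$

with probability at least $1/3$.

The next theorem gives the meaning of $\omega$.

**Theorem 4.4.** Assume Condition 4.1.

1. At every point of $\Theta$, the score in Algorithm 1 satisfies $\cos(\widehat z,z)\ge c\sqrt\omega$ with probability at least $0.9$.
2. For every nonzero score $\widehat z(Y,\beta^{\rm init})$, there is a point of $\Theta$ with $\beta^{\rm init}=\beta^*$ at which $\cos^2(\widehat z,z)\le C\xi^2\omega$ with probability at least $0.8$.

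**Remark 4.5.** The exponent $3$ has a simple source. If a score has correlation $\rho$ with the labels, its third Hermite polynomial has correlation of order $\rho^3$ with them. Dividing by this correlation multiplies the squared error by $\rho^{-6}$, and $\rho^2$ has order $\omega$ in the worst case.

### 4.2. Implications for Specific Regimes

Substituting (1.1) into Theorems 4.2 and 4.3 gives the following.

**Corollary 4.6.** Under Condition 4.1, $\mathcal R\asymp\varepsilon^2/\omega^3$, with constants depending only on $\xi$. In particular:

| Sample size | Order of $\mathcal R/\varepsilon^2$ |
|---|---|
| $N\le d/2$ | $\kappa^3$ |
| $N=(1-t)d$, with $1/\kappa\le t\le1/2$ | $\kappa^3/\log^6(1/t)$ |
| $N=(1+t)d$, with $-1/\kappa\le t\le\log^2(e\kappa)/\kappa$ | $\kappa^3/\log^6(e\kappa)$ |
| $N=(1+t)d$, with $\log^2(e\kappa)/\kappa\le t\le1$ | $t^{-3}$ |
| $N\ge2d$ | $1$ |

The same arguments settle the case of known covariance.

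**Corollary 4.7.** Under Condition 4.1, $c\varepsilon^2\le\mathcal R_{\rm known}\le C\varepsilon^2$. The upper bound is attained by Algorithm 1 with the score $Y\Sigma^{-1}\beta^{\rm init}$.

**Remark 4.8.** The bound (3.1) cannot be extended to unknown covariance. Take $s=2$, $N=\lceil\kappa^6\rceil$ and $d=2N$, with $\kappa\to\infty$. Take $\xi=\log\kappa$, which makes the stability parameter of Zhu et al. smaller than any power of $1/\kappa$. Then the lower bound in Theorem 4.3 exceeds (3.1) by a factor $\kappa/\mathrm{polylog}(\kappa)$.

## 5. Proofs

We call an event *likely* if its probability exceeds any prescribed number below $1$ once the constants, including $C_0$, are chosen suitably. Only boundedly many likely events are ever intersected.

### 5.1. Two Auxiliary Lemmas

We use two standard facts.

- **Rank inequality.** Suppose two matrices differ by a matrix of rank at most $k$, and $f:[0,\infty)\to[0,1]$ is monotone. By interlacing, the sums of $f$ over their singular values differ by at most $k$.
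- **Inverse Wishart mean.** A standard Gaussian $n\times n'$ matrix $G$ with $n'\ge n+2$ satisfies $\mathbb E\operatorname{tr}(GG^\top)^{-1}=n/(n'-n-1)$.

**Lemma 5.1.** Let $G\in\mathbb R^{N\times p}$ be standard Gaussian, and let $x_1,\dots,x_n$ be the singular values of $G/\sqrt N$, where $n=\min\{N,p\}$.

1. For $h>0$, $\ \mathbb E\sum_{i\le n}h^2/(x_i^2+h^2)\le2hN+2$.
2. If $\max\{p/N-1,10/N\}\le h\le1$, then $\mathbb E\operatorname{tr}(GG^\top/N+h^2I)^{-1}\ge N/(4h)$.

*Proof.* For part 1, transpose $G$ if necessary so that it has $n$ rows. Put $k=\lceil hN\rceil+1$. The claim is trivial if $k\ge n$. Otherwise, setting $k$ rows to zero increases no singular value. If $G'$ consists of the other rows, the sum is therefore at most $k+h^2N\operatorname{tr}(G'G'^\top)^{-1}$. Its mean is at most $k+h^2N^2/(k-1)\le2hN+2$.

For part 2, let $K=GG^\top/N$ and $\psi=N^{-1}[1+h^2\,\mathbb E\operatorname{tr}(K+h^2I)^{-1}]$. Let $g_1$ be the first column of $G$, and put

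$$Q=N^{-1}g_1^\top(K-g_1g_1^\top/N+h^2I)^{-1}g_1.$$

The rank inequality gives $\mathbb EQ\le\psi/h^2$. By the Sherman–Morrison formula and Jensen's inequality,

$$1-\psi\le\frac1N\mathbb E\operatorname{tr}K(K+h^2I)^{-1}=\frac pN\,\mathbb E\frac Q{1+Q}\le\frac{(1+h)\psi}{\psi+h^2}.$$

Rearranging gives $h^2\le\psi(2h+\psi)$, so $\psi\ge(\sqrt2-1)h$. Hence $\psi-1/N\ge h/4$. ∎

For $A\succeq0$, let $\Delta(A)$ be the divergence of the law of $A^{1/2}z+\zeta$ from $N(0,I+A)$. Here $z$ is uniform on $\{\pm1\}^N$ and $\zeta$ is an independent $N(0,I)$ vector.

**Lemma 5.2.** Let $A\succeq0$ be a random $N\times N$ matrix, $N\ge2$, whose law is invariant under orthogonal conjugation. If $\operatorname{tr}A\le aN$ almost surely, then

$$\mathbb E\,\Delta(A)\le C(Na^4+a^2\log N).$$

*Proof.* First fix $A$. The two laws have the same mean and covariance, so

$$\Delta(A)=\tfrac12\log\det(I+A)-\mathsf I(z;A^{1/2}z+\zeta).$$

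Let $a_i$ be the columns of $A^{1/2}$. Put $B_i=I+\sum_{j<i}a_ja_j^\top$ and $\gamma_i=a_i^\top B_i^{-1}a_i\le A_{ii}$. Then $\det(I+A)=\prod_i(1+\gamma_i)$. By the chain rule, the mutual information equals $\sum_i\mathsf I(z_i;y^{(i)})$, where $y^{(i)}=\sum_{j\le i}a_jz_j+\zeta$.

Consider the statistic

$$t_i=a_i^\top B_i^{-1}y^{(i)}=\gamma_iz_i+\sum_{j<i}b_{ij}z_j+a_i^\top B_i^{-1}\zeta,\qquad b_{ij}=a_i^\top B_i^{-1}a_j.$$

The terms after the first have total variance $\gamma_i$. Conditional entropy is at most the cross-entropy of the predictor $e^{t_iz_i}/(2\cosh t_i)$. Therefore

$$\mathsf I(z_i;y^{(i)})\ge\gamma_i-\mathbb E\log\cosh t_i.$$

Replace each $z_j$, $j<i$, by a standard Gaussian, one at a time. The first three moments agree and $\log\cosh$ has a bounded fourth derivative. So the expectation changes by at most $C\sum_jb_{ij}^4$, and

$$\mathsf I(z_i;y^{(i)})\ge F(\gamma_i)-C\sum_{j<i}b_{ij}^4,\qquad F(\gamma)=\gamma-\mathbb E_{x\sim N(\gamma,\gamma)}\log\cosh x.$$

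The expansion $\log\cosh x=x^2/2-x^4/12+x^6/45+O(x^8)$ gives $F(\gamma)=\gamma/2-\gamma^2/4+\gamma^3/6+O(\gamma^4)$ for $\gamma\le1$. Also $F\ge0$, since $F$ is the mutual information of a scalar binary-input Gaussian channel. Thus $\frac12\log(1+\gamma)-F(\gamma)\le C\gamma^4$ for all $\gamma\ge0$, which yields

$$\Delta(A)\le C\sum_iA_{ii}^4+C\sum_i\sum_{j<i}b_{ij}^4 .$$

Now average over $A$. Given the eigenvalues $\alpha_j$, the entry $A_{ii}$ is distributed as $\sum_j\alpha_jo_j^2$, with $o$ uniform on the unit sphere. Minkowski's inequality gives $\mathbb EA_{ii}^4\le105a^4$.

The vector $b_i=(b_{ij})_{j<i}$ equals $(I+A_{<i,<i})^{-1}A_{<i,i}$. Its law is therefore spherically symmetric in $\mathbb R^{i-1}$. Since $\|b_i\|^2\le\gamma_i\le A_{ii}$,

$$\mathbb E\sum_jb_{ij}^4=\frac{3\,\mathbb E\|b_i\|^4}{i+1}\le\frac{Ca^2}{i+1}.$$

Summing over $i$ proves the lemma. ∎

### 5.2. Upper Bounds

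For a score $\widehat z$, write $\rho=\cos(\widehat z,z)$ and $\bar\rho=\sqrt{1-\rho^2}$.

**Lemma 5.3.** Under Condition 4.1, it is likely that the score in Algorithm 1 satisfies

$$\rho\ge c\sqrt\omega\qquad\text{and}\qquad\bar\rho\,\|\beta^*\|\le C\rho.\tag{5.1}$$

*Proof.* Put $b=\langle\beta^*,v\rangle$ and $\sigma_v=\|\Sigma^{-1/2}v\|^{-1}$. On $\Theta$ we have $\kappa^{-1/2}\le\|\beta^*\|\le\mathrm{SNR}$. The initialization gives $\frac34\|\beta^*\|\le\|\beta^{\rm init}\|\le\frac54\|\beta^*\|$, and

$$\|P\beta^*\|\le\frac{\|\beta^*\|}{4\sqrt\kappa},\qquad b\ge\frac34\|\beta^*\|,\qquad \frac b{\sigma_v}=\|\Sigma^{-1/2}(\beta^*-P\beta^*)\|\ge\frac34.\tag{5.2}$$

*Case (a).* Here $Yv=bz+Vv$, and $Vv$ has independent Gaussian entries of variance at most $1$. Since $b^2N$ is large, it is likely that the component of $Yv$ along $z$ is at least $b\sqrt N/2$ and the orthogonal component is at most $2\sqrt N$. Hence $\rho\ge\bar\rho\,b/4$. Together with $\|\beta^*\|\ge c\sqrt\omega$, this gives (5.1).

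In the other two cases $\|\beta^*\|\le\frac43\sqrt{c_0\omega}<0.3$. So it suffices to prove $\rho\ge c\sqrt\omega$.

*Case (b).* Choose an orthonormal basis with $f_1=\sigma_v\Sigma^{-1/2}v$ and $\Sigma^{-1/2}\beta^*=\beta_1f_1+\beta_2f_2$. By (5.2) and $\mathrm{SNR}\ge1$, we have $|\beta_2|\le0.1$ and $\beta_1\ge0.9$. Write

$$y_j=Y\Sigma^{-1/2}f_j=\beta_jz+g_j,$$

where $\beta_j=0$ for $j\ge3$ and the $g_j$ are independent standard Gaussian vectors. The vectors $\Sigma^{-1/2}f_j$, $j\ge2$, span the range of $P$. Thus the score is a positive multiple of the residual of $y_1$ after projection on $y_2,\dots,y_d$.

Let $\Pi$ project onto the orthogonal complement of $g_3,\dots,g_d$. It is a uniformly random projector of rank $k=N-d+2\ge N\omega/2$, independent of $(z,g_1,g_2)$. Since $k$ is large, it is likely that the Gram matrix of $\Pi z,\Pi g_1,\Pi g_2$ is within $k/1000$ of $kI_3$. Then

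$$\cos(\Pi y_1,\Pi z)\ge0.6,\qquad|\cos(\Pi y_2,\Pi z)|\le0.2.$$

The residual is $\Pi y_1$ minus its projection on $\Pi y_2$. Its norm is at most $\|\Pi y_1\|$, and its inner product with $z$ is at least $0.4\|\Pi y_1\|\|\Pi z\|$. So $\rho\ge0.4\|\Pi z\|/\sqrt N\ge c\sqrt\omega$.

*Case (c).* Here $\omega\le2\Lambda^2/\kappa$ and $1/(2\kappa)\le\|\beta^{\rm init}\|^2<c_0\omega$, so $\Lambda\ge4$. It follows that $d\le2N$, and that $h_0=\max\{\kappa^{-1/2},d/N-1\}$ satisfies $\log(1/h_0)\ge(\Lambda-1)/2\ge\Lambda/4$. Define

$$H=(YPY^\top/N+\kappa^{-1}I)^{1/2},\qquad H_0=(VPV^\top/N+\kappa^{-1}I)^{1/2},\qquad \widehat z_0=H_0^{-1}Yv.$$

We first analyze $\widehat z_0$. Write $V=G\Sigma^{1/2}$, so that $VPV^\top\preceq GG^\top$. Then

$$\operatorname{tr}H_0^{-1}\ge\operatorname{tr}(GG^\top/N+\kappa^{-1}I)^{-1/2}.\tag{5.3}$$

For $x\ge0$,

$$(x+\kappa^{-1})^{-1/2}=\frac2\pi\int_0^\infty\frac{dh}{x+\kappa^{-1}+h^2}\ge\frac1\pi\int_{h_0}^1\frac{dh}{x+h^2}.$$

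By Lemma 5.1, the right side of (5.3) therefore has mean at least $N\Lambda/(16\pi)$. Replacing one column of $G$ changes it by at most $\sqrt\kappa$. The Efron–Stein inequality bounds its variance by $2N\kappa$. So $\operatorname{tr}H_0^{-1}\ge cN\Lambda$ is likely.

Next let $w=\sigma_v^2\Sigma^{-1}v$. Then $v=w-Pw$, $\ \mathbb E\|Vw\|^2=N\sigma_v^2$, and $\|w\|^2\le\kappa\sigma_v^2$. We also have $\|H_0^{-1}\|\le\sqrt\kappa$ and $\|H_0^{-1}VP\|\le\sqrt N$. With (5.2), these give

$$\mathbb E\|H_0^{-1}Vv\|^2\le\mathbb E\big(\sqrt\kappa\|Vw\|+\sqrt N\|w\|\big)^2\le8N\kappa b^2.$$

Given $V$, the quantity $\langle\widehat z_0,z\rangle=b\,z^\top H_0^{-1}z+z^\top H_0^{-1}Vv$ has mean $b\operatorname{tr}H_0^{-1}$. Its conditional variance is at most $2N\kappa b^2+\|H_0^{-1}Vv\|^2$. It is therefore likely that

$$\langle\widehat z_0,z\rangle\ge cbN\Lambda\qquad\text{and}\qquad\|\widehat z_0\|\le Cb\sqrt{N\kappa}.$$

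Hence $\cos(\widehat z_0,z)\ge c_1\sqrt\omega$, where $c_1$ does not depend on $c_0$.

It remains to replace $H_0$ by $H$. The inequality of Araki & Yamagami (1981) states that $\|(MM^\top)^{1/2}-(M_0M_0^\top)^{1/2}\|_F\le\sqrt2\|M-M_0\|_F$. Apply it to $M=[YP/\sqrt N,\ \kappa^{-1/2}I]$ and $M_0=[VP/\sqrt N,\ \kappa^{-1/2}I]$. This gives $\|H-H_0\|\le\sqrt2\|P\beta^*\|$. By (5.2),

$$\|H^{-1}Yv-\widehat z_0\|=\|H^{-1}(H_0-H)\widehat z_0\|\le\tfrac12\|\beta^*\|\,\|\widehat z_0\|.$$

Thus $\rho\ge c_1\sqrt\omega-\|\beta^*\|\ge c_1\sqrt\omega/2$, once $c_0$ is small enough. ∎

Each score in Algorithm 1 is *equivariant*: $\widehat z(OY)=O\widehat z(Y)$ for every orthogonal $N\times N$ matrix $O$. This symmetry takes the place of sample splitting.

**Lemma 5.4.** Assume Condition 4.1 and let $\omega_0\in[1/\kappa,3]$. Suppose a score is equivariant, and it is likely to satisfy (5.1) with $\omega_0$ in place of $\omega$. Then it is likely that the moment step and thresholding give $\|\widehat\beta-\beta^*\|\le C\omega_0^{-3/2}\varepsilon$.

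*Proof.* Condition on $z$. Write $\widehat z=\rho z+\bar\rho W$, where $W\perp z$ and $\|W\|^2=N$. If $\bar\rho=0$, choose such a $W$ uniformly. The law of $Y$ is invariant under the orthogonal maps fixing $z$. By equivariance, $W$ is uniform on its sphere in $z^\perp$.

Therefore

$$\mu_3=N^{-1}\textstyle\sum_iz_iW_i^3\qquad\text{and}\qquad\mu_4=N^{-1}\sum_iW_i^4-3$$

are distributed as the skewness and excess kurtosis of a normal sample. Both have second moment $O(1/N)$ (Cramér, 1946). Also $\mathbb EW_i^6\le C$. So it is likely that $|\mu_3|+|\mu_4|\le C/\sqrt N$ and $\|g\|\le C\sqrt N$.

Expanding the cube gives the identity

$$g=-2\rho^3z+3\rho\bar\rho^2z(W^2-1)+\bar\rho^3(W^3-3W).$$

Hence $g=\alpha_1z+\alpha_2W+g_\perp$, where $g_\perp$ is orthogonal to $z$ and $W$, and

$$\alpha_1=-2\rho^3+\bar\rho^3\mu_3,\qquad\alpha_2=3\rho\bar\rho^2\mu_3+\bar\rho^3\mu_4.$$

In this notation, $\widehat\rho^{\,4}=|\rho\alpha_1+\bar\rho\alpha_2|/2=\rho^4+O(\bar\rho/\sqrt N)$, and

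$$\widetilde\beta=-\frac{\alpha_1}{2\widehat\rho^{\,3}}\,\beta^*-\frac{V^\top g}{2N\widehat\rho^{\,3}}.\tag{5.4}$$

By Condition 4.1, $\rho^4\sqrt N$ is large. So $\widehat\rho\ge\rho/2$, and the coefficient of $\beta^*$ in (5.4) is $1+O(\bar\rho\rho^{-4}N^{-1/2})$. By (5.1), the first term of (5.4) is within $C\rho^{-3}N^{-1/2}$ of $\beta^*$.

We now show that $\|V^\top g\|_{(2s)}\le CN\varepsilon$ is likely. Gaussian concentration and a union bound over supports make the following bounds likely:

$$\|V^\top z\|_{(2s)}\le CN\varepsilon,\qquad\|Vx\|\le C\sqrt N\ \text{ for all $2s$-sparse unit }x.$$

They control $\alpha_1V^\top z$ and $\alpha_2V^\top W$, because $|\alpha_1|\le C$ and $|\alpha_2|\le C/\sqrt N$.

For $g_\perp$, given $V$, draw $O$ uniformly from the orthogonal maps fixing both $z$ and $\widehat z$. The noise matrix $OV$ produces the same score as $V$. It also has the same law as $V$. To see this, replace $V$ by $O_1V$, with $O_1$ uniform among the maps fixing $z$. Then $OV$ is replaced, in law, by $O_1OV$, and $O_1O$ is again uniform and independent of $V$.

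Hence $V^\top g_\perp$ has the law of $V^\top O^\top g_\perp$. If $\bar\rho=0$, then $g_\perp=0$. Otherwise, given $V$, the vector $O^\top g_\perp$ is uniform on a sphere of radius $\|g_\perp\|$ in dimension $N-2$. On the events above, $\langle Vx,O^\top g_\perp\rangle$ is thus sub-Gaussian with variance proxy $CN$, for each $2s$-sparse unit $x$. A union bound over $1/2$-nets of all supports makes $\|V^\top g_\perp\|_{(2s)}\le CN\varepsilon$ likely.

We conclude that $\|\widetilde\beta-\beta^*\|_{(2s)}\le C\rho^{-3}\varepsilon$. Finally, $\widehat\beta$ is at least as close to $\widetilde\beta$ as $\beta^*$ is on the union of their supports. So $\|\widehat\beta-\beta^*\|\le2\|\widetilde\beta-\beta^*\|_{(2s)}$. ∎

Lemmas 5.3 and 5.4 prove Theorem 4.2 and part 1 of Theorem 4.4.

For the upper bound in Corollary 4.7, apply the argument of case (a) to the whitened data $Y\Sigma^{-1/2}$. The whitened initial point has relative error at most $1/4$. So the equivariant score $Y\Sigma^{-1}\beta^{\rm init}$ is likely to satisfy $\rho\ge c\bar\rho\,\mathrm{SNR}$. Since $\mathrm{SNR}\ge\max\{1,\|\beta^*\|\}$, Lemma 5.4 applies with $\omega_0=1$.

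### 5.3. Lower Bounds

**A packing.** Suppose $q/s\ge(d/s)^{4/5}$, and put $k=s-1$ and $Q=\lfloor q/k\rfloor$. A greedy construction gives a code of length $k$ over $Q$ letters, with distance at least $k/2$ and at least $(Q/4)^{k/2}$ words. Encode each letter by a coordinate vector and divide by $\sqrt k$. We obtain $M$ unit $k$-sparse vectors $\pi_1,\dots,\pi_M\in\mathbb R^q$ at mutual distance at least $1$, with

$$M\ge16,\qquad\log M\ge cN\varepsilon^2.$$

We take $\delta=\sqrt r\,\pi_J$, with $J$ uniform. By Fano's inequality,

$$\mathsf I(J;\text{data})\le\tfrac14\log M\quad\Longrightarrow\quad\mathbb P\big(\|\widehat\delta-\delta\|^2\ge r/4\big)\ge\tfrac12\ \text{ for every }\widehat\delta.\tag{5.5}$$

**Known covariance.** Take $q=d-1$, $\Sigma=I$, $\beta^*=(\xi,\delta)$, $\beta^{\rm init}=(\xi,0)$, and $r=c\varepsilon^2$. These points lie in $\Theta$ and have $\mathrm{SNR}\le2\xi$. Even with the labels revealed, the mutual information is at most $Nr/2$. So (5.5) proves the lower bound in Corollary 4.7.

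If $N\ge2d$ or $\kappa<1350$, then $\omega\ge1/1350$. In that case the same instances prove Theorem 4.3, and part 2 of Theorem 4.4 is trivial. From now on, assume $N<2d$ and $\kappa\ge1350$.

**The prior.** In Examples 3.1 and 3.2, set

$$\sigma^2=\frac{1350}\kappa,\qquad p=\min\{d-1-\lceil d/\kappa\rceil,\ 2N\},\qquad q=d-1-p,$$

$$h_*=\max\{p/N-1,\ \sigma^2\},\qquad L=1+\lfloor\log_2(1/h_*)\rfloor.$$

Then $h_*\le h_L<2h_*$. Since $q\ge d/\kappa$ and $\kappa^5\le d/s$, the packing is available.

If $p<2N$, then $d\le3N$ and $d-p\le4N/\kappa$. If $p=2N$, then $h_*=1$. In both cases $h_*\ge\frac12\max\{1-N/d,1/\kappa\}$, and

$$L\le2\Lambda,\qquad(N-p)_+\le(N-d)_++4N/\kappa.\tag{5.6}$$

Draw $U$ from the probability density proportional to

$$\det(I+UU^\top)^{-N/2}\exp\Big(-\frac N2\sum_{\ell}h_\ell^2\|u_\ell\|^2\Big).$$

Stack the observations into $y\in\mathbb R^N$, $X\in\mathbb R^{N\times p}$ and $T\in\mathbb R^{N\times q}$. Define

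$$K=\frac{XX^\top}N,\qquad\Gamma=\frac1L\sum_\ell h_\ell K(K+h_\ell^2I)^{-1},\qquad A_0=\xi^2\sigma^2(\sigma^2I+\Gamma)^{-1}.$$

The scales are chosen so that $\Gamma$ is comparable to $K^{1/2}/L$ on the eigenvalues of $K$ in $[h_L^2,1]$. This square root is the counterpart of the one in case (c) of Algorithm 1.

**Lemma 5.5.** Under this prior:

1. Given $(X,z)$, we have $y\sim N(\sigma\xi z,\ \sigma^2I+\Gamma)$.
2. With probability at least $0.9$ over $U$, the covariance in Example 3.2 satisfies $(5/\kappa)I\preceq\Sigma\preceq5I$ for every allowed $\delta$.
3. $\mathbb E\operatorname{tr}A_0\le C\xi^2\omega N$.

*Proof.* The determinant in the prior cancels the one in the likelihood of $X$. So the joint density of $(U,X)$ is proportional to

$$\exp\Big(-\tfrac12\|X\|_F^2-\tfrac12\sum_\ell u_\ell^\top(X^\top X+Nh_\ell^2I)u_\ell\Big).$$

Given $X$, the $u_\ell$ are independent, with $u_\ell\sim N(0,(X^\top X+Nh_\ell^2I)^{-1})$. Thus $X\theta\sim N(0,\Gamma)$ given $X$, which proves part 1.

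For part 2, write $X=G(I+UU^\top)^{-1/2}$ with $G$ standard Gaussian. Then $X-G$ has rank at most $L$. The rank inequality and Lemma 5.1 give

$$\mathbb E\|u_\ell\|^2=\mathbb E\operatorname{tr}(X^\top X+Nh_\ell^2I)^{-1}\le\frac{(p-N)_++L+2h_\ell N+2}{Nh_\ell^2}\le\frac4{h_\ell}.$$

Here we used $(p-N)_+\le h_\ell N$ and $L+2\le h_\ell N$. It follows that $\mathbb E\|U\|_F^2\le8/\sigma^2$. The cross terms in $\|\theta\|^2$ have conditional mean zero, so $\mathbb E\|\theta\|^2\le4$.

The three diagonal blocks of $\Sigma$ are

$$\sigma^2+\theta^\top(I+UU^\top)^{-1}\theta,\qquad(I+UU^\top)^{-1},\qquad I-\delta\delta^\top.$$

Since $U^\top(I+UU^\top)^{-1}U\preceq I$, the first is at most $1+\sum_\ell h_\ell/L\le3$. The norm of a positive semidefinite matrix is at most the sum of the norms of its diagonal blocks. Hence $\|\Sigma\|\le5$.

At a point $(x_0,x,t)$, with $e_0=(x_0-\theta^\top x)/\sigma$, the quadratic form of $\Sigma^{-1}$ equals

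$$e_0^2+x^\top(I+UU^\top)x+(t+\xi e_0\delta)^\top(I-\nu\delta\delta^\top)^{-1}(t+\xi e_0\delta).\tag{5.7}$$

The last term is at most $4\|t\|^2+2e_0^2$. Therefore

$$\|\Sigma^{-1}\|\le3(1+\|\theta\|^2)/\sigma^2+4+\|U\|_F^2.$$

The right side has mean at most $27/\sigma^2=\kappa/50$. Markov's inequality proves part 2.

For part 3, let

$$\phi(x)=\sigma^2\Big/\Big(\sigma^2+\frac1L\sum_\ell\frac{h_\ell x^2}{x^2+h_\ell^2}\Big),$$

a decreasing function with values in $[0,1]$. Let $x_i$ be the singular values of $G/\sqrt N$. By the rank inequality,

$$\xi^{-2}\operatorname{tr}A_0\le(N-p)_++L+\sum_i\phi(x_i).$$

By Lemma 5.1, the expected number of $x_i$ below $h$ is at most $5hN$ for $h\ge h_L$. For $x\ge h_\ell$, we have $\phi(x)\le2\sigma^2L/h_\ell$. So each of the $L$ intervals $[1,\infty)$ and $[h_\ell,2h_\ell)$, $\ell\ge2$, contributes at most $20\sigma^2LN$ to the expected sum.

For the $x_i$ below $h_L$, there are two cases.

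- If $h_*=\sigma^2$, their expected number is at most $10\sigma^2N$.
- If $h_*=p/N-1$, we use $\phi(x)\le2\sigma^2Lh_L/x^2$ and $\mathbb E\sum_ix_i^{-2}=N^2/(p-N-1)\le2N/h_*$. Their expected contribution is at most $8\sigma^2LN$.

Thus $\mathbb E\sum_i\phi(x_i)\le30\sigma^2L^2N$, and (5.6) proves part 3. ∎

**Proof of Theorem 4.3.** Take $\delta=\sqrt r\,\pi_J$, independent of $U$, with $r=c\,\xi^{-10}\varepsilon^2/\omega^3$. Let $\beta^{\rm init}=(\sigma\xi,0,0)$.

Condition 4.1 gives $r\le c\,\xi^{-10}\kappa^{-2}$. Hence $r\le\sigma^2\xi^2/(16\kappa)$, so the initialization is valid. Also

$$\tau:=\nu r\ \le\ \tau_1:=\omega/6\ \le\ 1/2.$$

By (5.7), $\mathrm{SNR}^2=\xi^2+\nu^2r/(1-\tau)\in[\xi^2,2\xi^2]$. After dividing the data and $\beta^{\rm init}$ by $\sqrt5$, the parameter lies in $\Theta$ whenever the event in Lemma 5.5(2) holds.

By Markov's inequality, an event $\mathcal E=\{\operatorname{tr}A_0\le C\xi^2\omega N\}$ has probability at least $0.9$. It depends only on the eigenvalues of $K$. Given $\mathcal E$, the law of $K$ is still invariant under orthogonal conjugation. The index $J$ is still uniform and independent of $(X,y)$. We bound the information about $J$ in three steps.

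*Step 1: reduction to one column.* Put $S=(\xi z+\eta)/\sqrt\nu$ and $R=(z-\xi\eta)/\sqrt\nu$. For $0\le t<1$, let $R_t=\sqrt t\,R+\sqrt{1-t}\,\zeta$, with an independent $\zeta\sim N(0,I_N)$. For fixed $X$, define

$$D_X(t)=\mathbb E_{y\mid X}\,D\big(\mathrm{Law}(R_t\mid X,y)\,\big\|\,N(0,I_N)\big).$$

Given $J$, the column $T\pi_J$ has the form $R_\tau$. The components of $T$ orthogonal to $\pi_J$ are standard Gaussian and independent of everything else. Using the standard Gaussian law of $T$ as a reference gives

$$\mathsf I(J;X,y,T\mid\mathcal E)\le\mathbb E[D_X(\tau)\mid\mathcal E].$$

*Step 2: amplification.* The Gaussian logarithmic Sobolev inequality implies the following contraction (Bakry et al., 2014, Chapter 5). Replacing a random vector $x$ by $\sqrt a\,x+\sqrt{1-a}\,\zeta'$, with independent standard Gaussian $\zeta'$ and $a\in[0,1]$, multiplies its divergence from $N(0,I)$ by at most $a$. Apply this to $R_{\tau_1}$, conditionally on $(X,y)$, with $a=\tau/\tau_1$. We obtain

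$$D_X(\tau)\le(\tau/\tau_1)\,D_X(\tau_1).$$

*Step 3: comparison with Gaussian labels.* Given $X$, the pair $(y,R_{\tau_1})$ equals $Bz$ plus independent Gaussian noise with a nonsingular covariance $\Omega$, for some matrix $B$. Let $A=B^\top\Omega^{-1}B$. Whitening and rotating show that the divergence between the laws of this pair under binary and standard Gaussian labels is $\Delta(A)$.

Under Gaussian labels, $R_{\tau_1}$ is standard Gaussian and independent of $y$. The chain rule therefore gives $D_X(\tau_1)\le\Delta(A)$.

To bound $A$, compute the posterior covariance of Gaussian labels. We have $z=(\xi S+R)/\sqrt\nu$, and the pairs $(S,y)$ and $(R,R_{\tau_1})$ are then independent given $X$. So

$$(I+A)^{-1}=\frac{\xi^2}\nu\,\Gamma(\Gamma+\nu\sigma^2I)^{-1}+\frac{1-\tau_1}\nu I\ \succeq\ (1-\tau_1)(I+A_0)^{-1}.$$

The inequality holds because the middle expression equals $(I+A_0)^{-1}$ at $\tau_1=0$. Thus $A$ is a spectral function of $K$, and $A\preceq2A_0+2\tau_1I$. Given $\mathcal E$, Lemma 5.2 applies with $a=C\xi^2\omega$.

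Since $N\omega^2\ge N^{3/5}\ge\log N$, the three steps give

$$\mathsf I(J;X,y,T\mid\mathcal E)\le C\,\frac{\nu r}\omega\,\xi^8N\omega^4\le C\xi^{10}\omega^3rN.$$

This is at most $\frac14\log M$ when the constant in $r$ is small. By (5.5), every estimator has squared error at least $r/20$, after rescaling, with probability at least $0.45$ under the prior. The parameter lies outside $\Theta$ with probability at most $0.1$. Hence the error probability is at least $0.35$ at some point of $\Theta$ in this family. ∎

**Proof of Theorem 4.4, part 2.** Use the same prior with $\delta=0$, so that $\beta^{\rm init}=\beta^*$ and $T$ is pure noise. By Lemma 5.5,

$$\mathsf I(z;X,y,T)\le\tfrac12\mathbb E\log\det(I+A_0)\le C\xi^2\omega N.$$

Every fixed unit vector $x$ satisfies $\mathbb E\exp(\langle x,z\rangle^2/4)\le\sqrt2$. The Donsker–Varadhan inequality then gives

$$\tfrac N4\,\mathbb E\cos^2(\widehat z,z)\le\mathsf I(z;X,y,T)+\log\sqrt2\le C\xi^2\omega N.$$

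By Markov's inequality, $\cos^2(\widehat z,z)\le C\xi^2\omega$ with probability at least $0.9$. Discarding the parameters outside $\Theta$ costs at most $0.1$. ∎

## 6. Conclusions and Future Work

Under Condition 4.1 and for fixed $\xi$, we have found how far the Gaussian mixture guarantee of Zhu et al. (2017) can be improved. With known covariance, the squared error can be lowered to order $s\log(ed/s)/N$, and no further. With unknown covariance, it is multiplied by $\omega^{-3}$. For $N\le d$, this factor stays within logarithms of $\kappa^3$.

Our bounds differ by a factor $\xi^{10}$, so the exact dependence on a growing SNR remains open. We have also not treated sample sizes below Condition 4.1, where the initialization radius can affect the rate. Finally, the exponent $3$ reflects that binary labels match three Gaussian moments, and it would be interesting to find the corresponding rates for other latent distributions.
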